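# The Chaotic Structure of ReLU Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of a ReLU network is smooth on each cell of a partition of parameter space, and the cell boundaries have measure zero. We prove that these boundaries nevertheless have an effect of order one on the trained network. We study one-pass stochastic gradient descent on inputs with $d$ Gaussian noise coordinates, for any fixed depth and width, the hinge or logistic loss, and step size $\eta/d$ with any $\eta>0$. Replacing a single training example changes the learned weights and predictions by an amount that does not vanish as $d\to\infty$. The size of this change has a deterministic limit that does not depend on the perturbation that caused it. For perturbations of the weights, the threshold is of order exactly $1/d$. As a consequence, a fixed part of the trained predictor cannot be captured by any sum of functions that each depend on $o(d)$ examples. None of this happens when the activation and the loss are smooth.

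## 1. Introduction

Experiments show that training a network is very sensitive to small changes. Flipping one bit of one initial weight can produce as much variability as changing the random seed (Summers & Dinneen, 2021; see also Kwok et al., 2025). The resulting networks are equally accurate, but they make different predictions. There is evidence that the ReLU itself is partly responsible (Shamir et al., 2020; Bertoin et al., 2021).

Laurent & von Brecht (2018) supply a framework in which to look for the cause. They partition parameter space into *cells* of constant activation pattern and show that the hinge loss is a sum of multilinear forms on each cell. They deduce that every local minimum that is not flat lies on a cell boundary, and they argue that non-differentiability is central to understanding these networks. One can object that an optimizer essentially never lands on a boundary. Do the boundaries change the network that training produces?

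We answer this question for stochastic gradient descent (SGD) in the standard high-dimensional scaling. The input has $d$ noise coordinates, the step size is $\eta/d$, and time $t$ corresponds to $\lfloor td\rfloor$ fresh examples.

The multilinear structure suggests a mechanism. Inside a cell, the gradient of the hinge loss with respect to the first layer does not depend on that layer. With the other layers fixed, an SGD step is thus a translation on each cell, and two runs at distance $\Delta$ move in parallel unless a boundary passes between them. A fresh example places a boundary there with probability of order $\Delta$. The two updates then differ by a vector of length about $\eta/\sqrt d$ in an almost new direction. Heuristically,
$$
\frac{d}{dt}\Delta^2\approx c\,\eta^2\Delta+O(\eta\Delta^2).
$$
Besides $\Delta\equiv0$, this equation has a solution that leaves zero at positive speed. We prove that SGD follows the analogous solution of an exact matrix equation. The following statements assume a nondegenerate initialization, as almost every initialization is for leaky ReLUs.

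**Main Result 1.** *At every depth and for every $\eta>0$, replacing one early example with a non-negligible gradient changes the trained network by an amount bounded away from zero as $d\to\infty$.*

The immediate effect of that example is of order $d^{-1/2}$. Its eventual effect does not remember this size.

**Main Result 2.** *Replacing one such example, replacing a growing but vanishing fraction of the examples at random, and turning the initial neurons through angles $1/d\ll\varepsilon\ll1$ all produce the same limiting separation. Weight perturbations of size $o(1/d)$ produce none.*

This universality determines how the network depends on its training set.

**Main Result 3.** *Approximate the trained predictor by a sum of functions that each depend on at most $k$ examples. The best mean squared error has the same positive limit for all $1\ll k\ll d$. For smooth networks the limit is zero.*

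The closest rigorous works concern algorithmic stability. Hardt et al. (2016) bound the distance between two runs for smooth losses. Bassily et al. (2020) and Ahn et al. (2022) show that such bounds deteriorate for specially constructed nonsmooth convex losses. Our results show that instability is typical for ordinary networks on random data, and they compute its limit. Li et al. (2026) study the branch structure and finite-radius sensitivity of ReLU training on a fixed data set. Kong & Tao (2020) obtain chaos from large learning rates, which we do not need.

Several ingredients come from elsewhere. The limit for a single run follows Saad & Solla (1995), Goldt et al. (2019) and Ben Arous et al. (2022). Miyoshi et al. (2005) derive overlap equations for perceptrons that share their examples. Van Vreeswijk & Sompolinsky (1998) find a similar square-root instability in the activity of recurrent networks of binary neurons. Loss of predictability in finite time goes back to Lorenz (1969), and selection among non-unique solutions by small noise to Bafico & Baldi (1982). Our uniqueness proof adapts the concavity method of Krasnosel'skii (1964). All proofs are in the appendix.

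## 2. Global Structure of the Dynamics

An example consists of an input $x=(s,n)$ and a label $y\in\{-1,1\}$. The signal $s$ has fixed dimension. The law of $(s,y)$ is fixed and arbitrary, except that $s$ has all moments and both labels have positive probability. The noise $n\sim N(0,I_d)$ is independent of $(s,y)$. After a rotation, this covers Gaussian inputs labeled by any multi-index rule and finite mixtures of Gaussians with identity covariance.

The network is fully connected and has biases. It has $L\ge1$ hidden layers of fixed widths, with activation
$$
\sigma_\alpha(z)=\max(z,\alpha z),\qquad 0\le\alpha<1 .
$$
The first layer has $K$ neurons, whose pre-activations are
$$
z=Us+b+\xi,\qquad \xi=Wn,\qquad W\in\mathbb R^{K\times d}.
$$
Let $w_k$ be the rows of $W$. Collect all other parameters in $\varphi$, and put $\omega=(W,\varphi)$. The output is $f=F_\varphi(z)$. The loss is $\ell(yf)$, where $\ell(u)=\max(1-u,0)$ or $\ell(u)=\log(1+e^{-u})$.

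Let $g$ and $q$ be the gradients of the loss with respect to $\xi$ and $\varphi$, computed by backpropagation. With one fresh example per step, SGD reads
$$
W_{i+1}=W_i-\frac\eta d\,g\,n^T,\qquad \varphi_{i+1}=\varphi_i-\frac\eta d\,q. \tag{1}
$$
Initial values are deterministic, with $W_0W_0^T\to\Sigma^0\succ0$ and $\varphi_0\to\varphi^0$. Random initializations are covered by conditioning. All limits are as $d\to\infty$.

### 2.1 Cells and Kinks

For the hinge loss we count $1-yf$ among the pre-activations. Replacing each $\sigma_\alpha$ by multiplication by $\alpha$ or by $1$ turns a pre-activation into an affine function of $z$. We call these finitely many functions the *frozen pre-activations*.

**Definition 1.** The parameter $\varphi$ is **regular** if no frozen pre-activation vanishes identically. A **kink** is a pair $(y,z)$ at which exactly one pre-activation vanishes and $g$ is discontinuous. Its **normal** is the normalized gradient of that pre-activation in $z$. A regular $\varphi$ is **active** if every first-layer neuron has a kink. It is **coupled** if, in addition, some kink has a normal with no zero coordinate.

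**Lemma 1.** *These three conditions are open. If $\alpha>0$ then almost every $\varphi$ is active, and almost every $\varphi$ is coupled provided $L\ge2$ or $\ell$ is the hinge loss. For $\alpha=0$ and the hinge loss, every architecture has coupled parameters.*

We assume from now on that $\varphi^0$ is active.

### 2.2 One Run and Two Runs

Given $(\Sigma,\varphi)$, take $\xi\sim N(0,\Sigma)$ independent of $(s,y)$, and set
$$
M=\mathbb E[g\xi^T]\,\Sigma^{-1},\qquad \Gamma=\mathbb E[gg^T].
$$
Consider the system
$$
\dot\varphi=-\eta\,\mathbb E q,\qquad \dot\Sigma=-\eta(M\Sigma+\Sigma M^T)+\eta^2\Gamma. \tag{2}
$$

**Lemma 2.** *The system (2) is locally Lipschitz on the set where $\Sigma\succ0$ and $\varphi$ is regular. Let $[0,T_*)$ be the maximal interval of existence in this set of the solution that starts at $(\Sigma^0,\varphi^0)$. Then $(WW^T,\varphi)$ at step $\lfloor td\rfloor$ converges in probability to this solution, locally uniformly on $[0,T_*)$.*

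A single run therefore has unique macroscopic dynamics. The kinks become visible when we compare two runs.

For $0\preceq D\preceq\Sigma(t)$, split $\xi=\bar\xi+\zeta$ into independent parts $\bar\xi\sim N(0,\Sigma(t)-D)$ and $\zeta\sim N(0,D)$. With $g$ evaluated at $\varphi(t)$, put
$$
\Psi_t(D)=\mathbb E\,\mathrm{Cov}\big(g\mid\bar\xi,s,y\big).
$$
The *separation equation* is
$$
\dot D=-\eta(MD+DM^T)+\eta^2\Psi_t(D),\qquad D(0)=0. \tag{3}
$$
One solution is $D\equiv0$. It describes two identical runs.

**Theorem 1 (The Escaping Solution).** *Equation (3) has exactly one solution on $[0,T_*)$ with $D(t)\succ0$ for all $t>0$. For some $c,C>0$ and all small $t$ it satisfies*
$$
ct^2I\preceq D(t)\preceq Ct^2I .
$$
*If the solution of (2) stays forever in a compact set on which $\Sigma\succ0$ and $\varphi$ is active, then $\inf_{t\ge1}\lambda_{\min}(D(t))>0$.*

From now on $D(t)$ denotes this solution.

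## 3. Perturbation Analysis

We now show that SGD selects the escaping solution. Write $|w\wedge w'|$ for the area of the parallelogram spanned by $w$ and $w'$.

**Definition 2.** A **microscopic perturbation** of (1) is a second run $\omega'$ with $|\omega_0'-\omega_0|\to0$. It uses the same examples, except on a deterministic set $\mathcal I$ of $o(d)$ steps, where it uses independent ones.

Fix sequences $i_0=o(d)$ and $\gamma_d\to\infty$. Neuron $k$ is **excited** if $|w_k\wedge w_k'|\ge\gamma_d/d$ at some step $i\le i_0$. Let $\mathcal E$ be the event that every first-layer neuron is excited. If $\varphi^0$ is coupled, let $\mathcal E$ instead be the event that at least one is excited.

A statement holds *with high probability on $\mathcal E$* if the probability that $\mathcal E$ occurs and the statement fails tends to zero.

Turning $w_k$ through an angle $1/d\ll\varepsilon\ll1$ at initialization excites neuron $k$. Changing the data does so as well.

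**Lemma 3.** *There is $c>0$ such that, with high probability, each step $i\in\mathcal I\cap[0,i_0)$ ends with $|w_k\wedge w_k'|\ge c|g_k|/\sqrt d$ for every $k$. Here $g$ is the gradient of the first run at that step. If $|\mathcal I\cap[0,i_0)|\to\infty$ and $\gamma_d=d^{1/5}$, then all neurons are excited with high probability.*

Let $\mathbf C$ be the $2K\times2K$ Gram matrix of the rows of $W$ and $W'$. We abbreviate
$$
[A,B]:=\begin{pmatrix}A+B&A\\A&A+B\end{pmatrix}.
$$

**Theorem 2 (Universal Separation).** *Fix $T<T_*$ and $\epsilon>0$. For every microscopic perturbation, with high probability on $\mathcal E$,*
$$
\sup_{t\le T}\big\|\mathbf C_{\lfloor td\rfloor}-[\Sigma(t)-D(t),\,D(t)]\big\|\le\epsilon .
$$

In particular $\|W-W'\|_F^2\to2\,\mathrm{tr}\,D(t)>0$. On a test input, the two outputs are asymptotically distributed as
$$
F_{\varphi(t)}(Us+b+\bar\xi+\zeta)\quad\text{and}\quad F_{\varphi(t)}(Us+b+\bar\xi+\zeta'), \tag{4}
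$$
where $\zeta,\zeta'\sim N(0,D(t))$ are independent. The two networks thus have the same limiting risk but different predictions.

The exact limit uses (2), and so it is stated only up to $T_*$. The separation itself lasts for all time.

**Theorem 3 (Persistence).** *For every $t>0$ there is $c>0$ such that, with high probability on $\mathcal E$, we have $cI\preceq\mathbf C_{\lfloor td\rfloor}\preceq c^{-1}I$. In that case every bounded measurable $\chi$ satisfies*
$$
\mathbb E\big(\chi(f)-\chi(f')\big)^2\ \ge\ c^2\,\mathbb E\,\mathrm{Var}\big(\chi(f)\mid s\big),
$$
*where the expectations are over a test input.*

Taking $\chi=\mathrm{sign}$ bounds from below the probability that the two classifiers disagree.

**Corollary 1 (One Example).** *Suppose the runs differ only in the example used at one step $i=o(d)$. The conclusions of theorems 2 and 3 hold with high probability in each of the following cases.*

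1. *$\alpha>0$, the logistic loss and almost every $\varphi^0$.*
2. *$\alpha>0$, the hinge loss and almost every $\varphi^0$, on the event that the replaced example has positive loss.*
3. *$\alpha\ge0$, either loss and any coupled $\varphi^0$, on the event that the replaced example has $|g|\ge d^{-1/4}$.*

By the Markov property, the same analysis applies to an example replaced at a later time $t_0<T_*$, whenever $\varphi(t_0)$ meets the conditions imposed on $\varphi^0$.

Both the threshold $1/d$ and the kinks are necessary.

**Theorem 4 (Stability).** *Let $t<T_*$.*

1. *Suppose $\mathcal I=\emptyset$ and $d\,|\omega_0-\omega_0'|\to0$. With high probability the runs have the same activation pattern at each of the first $\lfloor td\rfloor$ steps. Their final distance is $O(|\omega_0-\omega_0'|)$ in probability.*
2. *Take the logistic loss and a $C^2$ activation with bounded first and second derivatives, and regard every $\varphi$ as regular. Then every microscopic perturbation satisfies $|\omega_{\lfloor td\rfloor}-\omega'_{\lfloor td\rfloor}|\to0$ in probability.*

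By part 1, the derivative of training in any fixed direction is of order one. Linearization therefore predicts that a perturbation of size $d^{-1/2}$ keeps that size, whereas theorem 2 shows that it grows to order one.

## 4. Noise Sensitivity and Low-Degree Structure

A common approach to data attribution models the trained predictor as a sum of contributions from individual examples (Ilyas et al., 2022). One may also allow interactions among several examples. Theorem 2 determines how accurate such models can become.

Fix the initialization, a time $0<t<T_*$ and a bounded continuous function $\chi$, such as the map from outputs to class probabilities. Let $h=\chi\circ f$ be the predictor after $\lfloor td\rfloor$ steps. It is a function of the training examples with values in $L^2$ of the test distribution. Say that such a function has *degree at most $k$* if it is a sum of square-integrable terms that each depend on at most $k$ examples. In the notation of (4), put
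$$
V(t)=\mathbb E\,\mathrm{Var}\Big(\chi\big(F_{\varphi(t)}(Us+b+\bar\xi+\zeta)\big)\,\Big|\,s,\bar\xi\Big).
$$
Since $D(t)\succ0$, we have $V(t)>0$ unless $\chi\circ F_{\varphi(t)}$ is constant.

**Theorem 5 (Irreducible Error).** *If $k\to\infty$ and $k/d\to0$, then*
$$
\min_{\deg p\le k}\ \mathbb E\|h-p\|^2\ \longrightarrow\ V(t).
$$
*For the smooth networks of theorem 4 the limit is zero.*

The predictor therefore has two parts. Functions of large constant degree approximate the first part arbitrarily well. The second part has squared norm $V(t)$ and is asymptotically orthogonal to every function of degree $o(d)$. In particular, it is noise sensitive in the sense of Benjamini et al. (1999).

## 5. Conclusion

Cell boundaries shape the outcome of training as well as the location of minima. Each boundary that passes between two runs pushes them apart, which makes the next such event more likely. In high dimension this cascade begins at once and forgets its cause. It needs neither a large learning rate nor a passage near a saddle point.

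Our results assume one pass over the data, fixed widths and isotropic Gaussian noise coordinates. The separation is positive for every $\eta$, but its size depends on $\eta$. Repeated passes and widths that grow with $d$ remain open.

# Appendix: Proofs of Lemmas and Theorems

Auxiliary lemmas and equations are numbered from 100. The positive constants $c,C$ may change from line to line, but they never depend on $d$. A *state* is a pair $(\Sigma,\varphi)$ with $\Sigma\succ0$ and $\varphi$ regular. A step outside $\mathcal I$ is called *shared*.

## Proofs for Section 2: Global Structure of the Dynamics

**Proof of Lemma 1.** Regularity is open because there are finitely many frozen pre-activations. Near a kink, the vanishing pre-activation is affine and, by regularity, non-constant. The kink therefore persists under small changes of $\varphi$, and its normal varies continuously. This proves openness.

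Let $\alpha>0$. For every frozen pattern, the derivative of a later pre-activation, or of $F$, with respect to a neuron's output is a polynomial in the weights. It is positive when all weights are positive, so it is nonzero for almost every $\varphi$. Moreover, for almost every $\varphi$, frozen pre-activations of different neurons vanish on different hyperplanes. This is clear for two first-layer neurons, and otherwise it follows by varying the bias of one that is not earlier than the other.

Suppose a pre-activation takes both signs. Along a generic segment joining the two signs, it vanishes at a point where no other pre-activation does. The gradient jumps there for a suitable label, since at every point some label has $\ell'\ne0$. This argument applies to each $z_k$ and to each second-layer pre-activation. When $L=1$ it also applies to $1-F$. The last two kinds have normals with no zero coordinate.

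For $\alpha=0$, give all later layers positive weights and small positive biases. Then $\varphi$ is regular and $F=c_0+\sum_kc_k\max(z_k,0)$, with $c_k>0$ and $0<c_0<1$. The sets $\{z_k=0\}$ and $\{F=1\}\cap(0,\infty)^K$ contain the required kinks. ∎

Put $X=1+|s|+|\xi|$ and $X'=1+|s|+|\xi'|$. For bounded $\varphi$ we have $|g|\le C$ and $|q|\le CX$. If two bounded parameters give an example the same activation pattern, then
$$
|g-g'|+|q-q'|\le C(X+X')^2\big(|\xi-\xi'|+|\varphi-\varphi'|\big). \tag{100}
$$

**Lemma 100.** *Let $(WW^T,\varphi)$ range over a compact set of states and $\omega'$ over a bounded set. On a fresh example,*
$$
\mathbb E\big[X\,\mathbf 1\{\text{the patterns differ}\}\big]\le C|\omega-\omega'|,\qquad \mathbb E|g-g'|\le C|\omega-\omega'| .
$$

**Proof.** We first show that every frozen pre-activation $a$ satisfies
$$
\mathbb E\big[X\,\mathbf 1\{|a|\le\epsilon X\}\big]\le C\epsilon. \tag{101}
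$$
Given $s$, write $a=v\cdot(\xi,1)$. Regularity gives $|v|\ge c/(1+|s|)$. The event in (101) thus confines the direction of $(\xi,1)$ to an equatorial band of width $C(1+|s|)^2\epsilon$ in the unit sphere of $\mathbb R^{K+1}$. Under the Gaussian measure weighted by $1+|\xi|$, this direction has a bounded density, because the Jacobian of the radial projection grows only polynomially. Integrating over $s$ proves (101).

If the patterns differ, consider the earliest pre-activation whose signs differ. Both runs compute it with the same frozen pattern, so
$$
|a|\le C\big(|\xi-\xi'|+X|\varphi-\varphi'|\big).
$$
Gaussian regression gives $\xi'-\xi=B\xi+\zeta$, where $\zeta$ is independent of $(\xi,s,y)$ and $\|B\|+\mathbb E|\zeta|\le C|\omega-\omega'|$. Apply (101) conditionally on $\zeta$, with $\epsilon=C(|\omega-\omega'|+|\zeta|)$. This proves the first bound. The second follows from the first and (100). ∎

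Suppose $\mathbf C\succeq0$ has both diagonal blocks equal to $\Sigma$ and upper right block $R$. Take $(\xi,\xi')\sim N(0,\mathbf C)$. Let $\mathbf g=(g,g')$ be the corresponding gradients, with the same $\varphi$, $s$ and $y$. Define
$$
\mathbf G(\mathbf C)=\mathbb E[\mathbf g\mathbf g^T],\qquad D_{\mathbf C}=\Sigma-\tfrac12(R+R^T),\qquad \Psi(\mathbf C)=\tfrac12\mathbb E\big[(g-g')(g-g')^T\big].
$$
When $\mathbf C=[\Sigma-D,D]$, we have $D_{\mathbf C}=D$, $\Psi(\mathbf C)=\Psi(D)$ and $\mathbf G=[\Gamma-\Psi(D),\Psi(D)]$.

**Lemma 101.** *For a microscopic perturbation and $T<T_*$, the paths $t\mapsto\mathbf C_{\lfloor td\rfloor}$ on $[0,T]$ are tight for uniform convergence. With $\mathbf M=\mathrm{diag}(M,M)$, every limit has diagonal blocks $\Sigma(t)$ and solves*
$$
\dot{\mathbf C}=-\eta(\mathbf M\mathbf C+\mathbf C\mathbf M^T)+\eta^2\mathbf G(\mathbf C),\qquad \mathbf C(0)=[\Sigma^0,0]. \tag{102}
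$$

**Proof of Lemmas 2 and 101.** The right side of (2) is locally Lipschitz in $\Sigma$, because the Gaussian density is smooth in $\Sigma$. It is locally Lipschitz in $\varphi$ by (100) and lemma 100.

Stop when either run leaves a compact neighborhood of the solution of (2) on $[0,T]$. Put $\boldsymbol\xi=(\xi,\xi')$. A shared step changes $\mathbf C$ by
$$
-\frac\eta d\big(\mathbf g\boldsymbol\xi^T+\boldsymbol\xi\mathbf g^T\big)+\frac{\eta^2|n|^2}{d^2}\,\mathbf g\mathbf g^T .
$$
At every step, the increments of $\mathbf C$, $\varphi$ and $\varphi'$ are $O(1/d)$ in conditional $L^2$. The steps in $\mathcal I$ therefore contribute $o(1)$, and the martingale parts are $O(d^{-1/2})$ by Doob's inequality. Replacing $|n|^2$ by $d$ costs another $O(d^{-1/2})$.

The remaining drift is bounded. It is also continuous in $(\mathbf C,\varphi,\varphi')$ by dominated convergence, since in each run a pre-activation vanishes with probability zero. The paths are thus tight, and their limits solve the corresponding integral equations.

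By uniqueness for (2), both runs converge to its solution, and with high probability the stopping does not occur. Finally, $\mathbb E[\xi'\mid\xi]=R^T\Sigma^{-1}\xi$ gives $\mathbb E[g\xi'^T]=MR$. Together with the symmetric identity, this yields (102). ∎

The next lemma bounds from below the chance that a boundary passes between two runs.

**Lemma 102.** *Fix $z_0\in\mathbb R^K$ and $\rho,B>0$. There is $c>0$ with the following property for large $d$. Suppose that*
$$
B^{-1}I\preceq WW^T\preceq BI,\qquad |m|\le B,\qquad \|W-W'\|+|m-m'|\le c .
$$
*Let $H$ be a hyperplane with unit normal $\nu$ that passes within $\rho/4$ of $z_0$. Then, with probability at least $c\,|W^T\nu\wedge W'^T\nu|$, the points $z=m+Wn$ and $z'=m'+W'n$ lie within $\rho$ of $z_0$ and strictly on opposite sides of $H$, and $d/2\le|n|^2\le2d$.*

**Proof.** Put $w=W^T\nu$ and write $W'^T\nu=\gamma w+a$ with $a\perp w$. Then $\gamma$ is close to $1$, and the area in the statement is $|w||a|$. Decompose $n=\vartheta\,w/|w|+n^\perp$, where $\vartheta\sim N(0,1)$ is independent of $n^\perp$.

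As $\vartheta$ varies, $z$ crosses $H$ at a bounded deterministic value $\vartheta_0$. The crossing point is Gaussian on $H$, with bounded mean and with covariance bounded above and below on $H$. It therefore lies within $\rho/2$ of $z_0$ with probability at least some $p>0$.

The point $z'$ crosses $H$ at a value $\vartheta_0'$ that depends on $n^\perp$ and is Gaussian with standard deviation $|a|/(\gamma|w|)$. Hence, except with probability $p/4$,
$$
|\vartheta_0'-\vartheta_0|\ge\frac{p\,|a|}{4\gamma|w|}.
$$
By Markov's inequality and the law of large numbers, except with a further probability $p/4$, we have $0.6d\le|n^\perp|^2\le1.5d$ and
$$
|\vartheta_0'-\vartheta_0|+|(W'-W)n^\perp|\le C\big(\|W-W'\|+|m-m'|\big).
$$
If all these conditions hold and $c$ is small, then every $\vartheta$ between $\vartheta_0$ and $\vartheta_0'$ gives the required event. The density of $\vartheta$ is bounded below on that interval. ∎

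Consider a kink $(y,z_0)$ of $\varphi^0$ with normal $\nu$. The loss is continuous, so its two one-sided gradients at $z_0$ differ by $j\nu$ for some $j\ne0$. For $\varphi$ near $\varphi^0$, the kink lies on a nearby hyperplane with normal $\nu_\varphi$. For the kink of a first-layer neuron $k$, this hyperplane is always $\{z_k=0\}$.

Given $\epsilon>0$, let $z,z'$ be close enough to $z_0$, and let $\varphi,\varphi'$ be close enough to $\varphi^0$. If the label is $y$ and the two runs are on opposite sides of the kink, then continuity on each side gives
$$
|g-g'\mp j\nu|\le\epsilon|j|. \tag{103}
$$

**Lemma 103.** *Fix such a kink and $\kappa>0$. If $(\Sigma,\varphi)$ is close to $(\Sigma^0,\varphi^0)$ and $\|D_{\mathbf C}\|$ is small, then*
$$
u^T\Psi(\mathbf C)u\ge c\,\big(\nu_\varphi^TD_{\mathbf C}\,\nu_\varphi\big)^{1/2}\quad\text{for all unit vectors $u$ with }|u\cdot\nu|\ge\kappa. \tag{104}
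$$
*In particular, since $\varphi^0$ is active,*
$$
\Psi(\mathbf C)\succeq c\,\min_k\,(D_{\mathbf C})_{kk}^{1/2}\,I. \tag{105}
$$

**Proof.** Realize $\mathbf C$ by matrices $W,W'$ in a large dimension. The vectors $w=W^T\nu_\varphi$ and $w'=W'^T\nu_\varphi$ are close and have equal length. Hence
$$
|w\wedge w'|=\tfrac12|w-w'|\,|w+w'|\ge c\,(\nu_\varphi^TD_{\mathbf C}\nu_\varphi)^{1/2}.
$$
Condition on an event of positive probability on which the label is $y$ and $s$ is bounded. Apply lemma 102, and then (103) with $\epsilon=\kappa/2$. On the resulting event $|u\cdot(g-g')|\ge\kappa|j|/2$, which proves (104). For (105), every unit vector has a coordinate of modulus at least $K^{-1/2}$. Use the kink of that neuron. ∎

Call a solution of (102) with diagonal blocks $\Sigma(t)$ *escaping* if $D_{\mathbf C}(t)\succ0$ for all small $t>0$. We prove theorem 1 together with a stronger statement, which does not assume that $R$ is symmetric:
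$$
\text{every escaping solution of (102) equals }[\Sigma-D,D]. \tag{106}
$$

**Proof of Theorem 1 and of (106).** Let $\Phi(t,\tau)$ be the propagator of $\dot v=-\eta M(t)v$. Define
$$
\mathcal T[Y](t)=\eta^2\int_0^t\Phi(t,\tau)\,Y(\tau)\,\Phi(t,\tau)^T\,d\tau ,
$$
applied blockwise to block matrices. This operator preserves the order $\succeq$. Variation of constants shows that solutions of (102) satisfy
$$
\mathbf C-[\Sigma,0]=\mathcal T\big[\mathbf G(\mathbf C)-[\Gamma,0]\big],\qquad D_{\mathbf C}=\mathcal T[\Psi(\mathbf C)]. \tag{107}
$$
We work first on a short interval $[0,\delta]$, where $\Phi$ is close to $I$ and lemma 103 applies.

STEP 1: *Size of an escaping solution.* Lemma 100 gives
$$
\|\mathbf G(\mathbf C)-[\Gamma,0]\|+\|\Psi(\mathbf C)\|\le C\|D_{\mathbf C}\|^{1/2}\le C\|R-\Sigma\|^{1/2}. \tag{108}
$$
By (107), $\|R-\Sigma\|\le C\int_0^t\|R-\Sigma\|^{1/2}$, and so $\|R-\Sigma\|\le Ct^2$.

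Next let $a(t)=\int_0^t\lambda_{\min}(D_{\mathbf C})^{1/2}$, which is positive for $t>0$. By (105) and (107), $\dot a^2\ge ca$. Hence $a\ge ct^2$, and therefore
$$
D_{\mathbf C}\succeq ct^2I,\qquad\|R-\Sigma\|\le Ct^2. \tag{109}
$$

STEP 2: *Existence.* Solve (3) from $D(0)=\epsilon\Sigma^0$ for small $\epsilon>0$. The equation is locally Lipschitz on $0\prec D\prec\Sigma$. The solution stays in this set, because the source terms $\Psi(D)$ and $\Gamma-\Psi(D)$ in the equations for $D$ and $\Sigma-D$ are positive semidefinite.

The lower bound of step 1 holds uniformly in $\epsilon$. By Arzelà–Ascoli, a subsequence converges as $\epsilon\to0$ to a solution $D$ of (3) with $D\succeq ct^2I$ on $[0,\delta]$. Variation of constants keeps $D$ positive definite afterwards. The matrix $[\Sigma-D,D]$ is an escaping solution, so $D\preceq Ct^2I$ on $[0,\delta]$ as well.

STEP 3: *A first comparison.* Let $\mathbf C$ be any escaping solution. Consider the inequality
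$$
\mathbf C\succeq[\Sigma-\lambda D,\ \mu D]\quad\text{on }[0,\delta]. \tag{110}
$$
Put $A=(R-R^T)/2$. At the vector $(u+v,u-v)$, the difference of the two quadratic forms is
$$
4\lambda\,u^TDu-2u^TD_{\mathbf C}u+2v^TD_{\mathbf C}v-4u^TAv-2\mu\,(u^TDu+v^TDv).
$$
By (109), for $\mu\le1$ this is at least
$$
t^2\Big((c\lambda-C)|u|^2+(c-C\mu)|v|^2-C|u||v|\Big).
$$
Thus (110) holds for a large $\lambda_0$ and every small $\mu_0>0$. Decrease $\delta$ so that $\lambda_0D\preceq\Sigma$.

STEP 4: *Concavity.* Fix $t\in(0,\delta]$ and a unit vector $u$. For $r\in[0,\lambda_0]$ put $\psi(r)=u^T\Psi_t(rD)u$.

The covariance $[\Sigma-rD,rD]$ is realized by a common $N(0,\Sigma-\lambda_0D)$ term plus two $N(0,\lambda_0D)$ terms with correlation $1-r/\lambda_0$. Expanding in Hermite polynomials of the latter gives
$$
\psi(r)=\sum_{l\ge1}c_l\big(1-(1-r/\lambda_0)^l\big),\qquad c_l\ge0 .
$$
So $\psi$ is concave.

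By (105) and (108), $\psi(r)\ge c\sqrt r\,\psi(1)$ for $r\le1$, uniformly in $t$ and $u$. Choose $\mu_0$ so small that $\psi(\mu_0)\ge2\mu_0\psi(1)$, and set
$$
\pi(r)=1+(1-\mu_0)(r-1).
$$
The concave function $\psi-\psi(1)\pi$ is nonnegative at $\mu_0$ and zero at $1$. Consequently, for $\mu_0\le\mu\le1\le\lambda\le\lambda_0$,
$$
\Psi(\mu D)\succeq\pi(\mu)\Psi(D),\qquad\Psi(\lambda D)\preceq\pi(\lambda)\Psi(D). \tag{111}
$$

STEP 5: *Improving the comparison.* Suppose (110) holds for such a pair $(\lambda,\mu)$. We may then write
$$
(\xi,\xi')=(\xi_1,\xi_1)+(\xi_2,\xi_2')+(\xi_3,\xi_3')
$$
with three independent Gaussian summands, where $\xi_1\sim N(0,\Sigma-\lambda D)$ and $\xi_3,\xi_3'$ are independent $N(0,\mu D)$.

Condition on $(s,y)$ throughout. The conditional means of $g$ and $g'$ given $\xi_1$ coincide, and their second moment is $\Gamma-\Psi(\lambda D)$. Given $(\xi_1,\xi_2,\xi_2')$, the vectors $g$ and $g'$ are independent, and each has mean conditional covariance $\Psi(\mu D)$. The law of total covariance therefore gives
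$$
\mathbf G(\mathbf C)\succeq\big[\Gamma-\Psi(\lambda D),\ \Psi(\mu D)\big].
$$
Insert (111) and apply $\mathcal T$, using (107) and $D=\mathcal T[\Psi(D)]$. This proves (110) for the pair $(\pi(\lambda),\pi(\mu))$.

Iterating and passing to the limit gives $\mathbf C\succeq[\Sigma-D,D]$. The difference is positive semidefinite and has zero diagonal blocks, so it vanishes on $[0,\delta]$. After time $\delta$ the solutions still agree, because $[\Sigma-D,D]\succ0$ and $\mathbf G$ is smooth at positive definite matrices. This proves (106), and hence uniqueness.

STEP 6: *Long times.* The law of total covariance shows that $\Psi_t(D)$ is increasing in $D$. Put $a=\lambda_{\min}(D)$. By compactness, (105) holds uniformly along the trajectory. Hence $\Psi_t(D)\succeq c\min(a,c)^{1/2}I$, and almost everywhere
$$
\dot a\ge-Ca+c\min(a,c)^{1/2}.
$$
The right side is positive for small $a>0$, which proves the last claim. ∎

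## Proofs for Section 3: Perturbation Analysis

**Proof of Lemma 3.** Let $n$ and $n'$ be the noise vectors of the two runs at a step in $\mathcal I$. Except with exponentially small probability, the component of $n$ orthogonal to $w_k$, $w_k'$ and $n'$ has length at least $\sqrt d/2$. The updated $w_k$ is then at distance at least $\eta|g_k|/(2\sqrt d)$ from the line through the updated $w_k'$. By lemma 2, $|w_k'|\ge c$ with high probability. This proves the first claim.

On one side of the kink of neuron $k$ we have $|g_k|\ge c$. While the state is near $(\Sigma^0,\varphi^0)$, each fresh example falls there with conditional probability at least $c$. This proves the second claim. ∎

The next lemma says that training cannot erase a separation quickly. It needs no assumption on the gradients.

**Lemma 104.** *Let $\mathbf W_i$ be the matrix that stacks $W_i$ and $W_i'$. Let $\Pi_i$ project onto the span of the noise vectors used at step $i$. There are $\beta_i\in[0,1]$ such that*
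$$
\mathbf C_{i+1}\succeq\mathbf W_i(I-\Pi_i)\mathbf W_i^T\succeq(1-\beta_i)\,\mathbf C_i .
$$
*For each fixed $t>0$, with high probability $\prod_{i<td}(1-\beta_i)\ge e^{-5Kt}$.*

**Proof.** By (1), $\mathbf W_{i+1}(I-\Pi_i)=\mathbf W_i(I-\Pi_i)$. This gives the first inequality. The second holds with $\beta_i=\|\Pi_iP_i\|^2$, where $P_i$ projects onto the row space of $\mathbf W_i$.

Given the past, the range of $\Pi_i$ is a uniformly random subspace of dimension one or two. Since $\beta_i\le\mathrm{tr}(\Pi_iP_i)$, its conditional mean is at most $4K/d$ and its conditional second moment is $O(d^{-2})$. Hence $\sum\beta_i\le4Kt+o(1)$ and $\sum\beta_i^2=o(1)$ in probability. The bound on the product follows. ∎

**Lemma 105 (The Cascade).** *There are $c,\delta>0$ such that the following holds for each fixed $t\in(0,\delta]$. With high probability on the event that neuron $k$ is excited, $|w_k-w_k'|\ge ct$ at step $\lfloor td\rfloor$.*

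**Proof.** Write $w=w_k$, $w'=w_k'$ and $\mathcal A=|w\wedge w'|^2$. Fix a kink $(y,z_0)$ of neuron $k$, with jump $j$. Choose a radius $\rho$ that is small compared with $\eta|j|$ and small enough for (103) with $\epsilon=1/2$.

Stop as soon as one of the following happens:

- either state leaves a small neighborhood of $(\Sigma^0,\varphi^0)$;
- $|\omega-\omega'|$ exceeds a small constant;
- the product in lemma 104 drops below $e^{-5K}$.

By lemmas 2, 101 and 104, for small $\delta$ none of these happens before step $\delta d$, with high probability.

Call a shared step a *kick* if its label is $y$, its signal lies in a fixed large ball, and the event of lemma 102 occurs for $H=\{z_k=0\}$. Before the stopping time, a kick has conditional probability at least $c\sqrt{\mathcal A}$.

At a shared step put $e=n/|n|$, and let $\tilde w,\tilde w'$ be the projections of $w,w'$ onto $e^\perp$. The upd'ated vectors are $\tilde w+pe$ and $\tilde w'+p'e$, where
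$$
p=\frac{\xi_k}{|n|}-\frac{\eta g_k|n|}{d},\qquad p'=\frac{\xi_k'}{|n|}-\frac{\eta g_k'|n|}{d}.
$$
The new squared area is therefore
$$
\mathcal A_+=|\tilde w\wedge\tilde w'|^2+|p\tilde w'-p'\tilde w|^2 .
$$
At a kick we have $|g_k-g_k'|\ge|j|/2$ and $|\xi_k-\xi_k'|\le3\rho$. It follows that $|p-p'|\ge c/\sqrt d$, $|p|\le C/\sqrt d$ and $|\tilde w|\ge c$. Since $|w-w'|$ is small,
$$
|p\tilde w'-p'\tilde w|\ge|p-p'||\tilde w|-|p||w-w'|\ge c/\sqrt d .
$$
Take $2\times2$ determinants in lemma 104. At every step before the stopping time we obtain
$$
\mathcal A_{i+1}\ge(1-\beta_i)^2\mathcal A_i+\frac cd\,\mathbf 1\{\text{kick}\}.
$$
After the excitation and $N$ further kicks, we thus have
$$
\mathcal A\ge c\,\big(\gamma_d^2/d^2+N/d\big). \tag{112}
$$

We may assume $\gamma_d\le\sqrt d$. For $N\le d$, each subsequent shared step produces the next kick with conditional probability at least $c(\gamma_d/d+\sqrt{N/d})$. The number of shared steps until the $N$th kick or the stopping time is therefore dominated by a sum of independent geometric variables with these parameters. This sum has
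$$
\text{mean}\le\frac{Cd}{\gamma_d}+C_1\sqrt{Nd},\qquad \text{variance}\le\frac{Cd^2}{\gamma_d^2}+Cd\log d=o(d^2).
$$
Take $N=\lfloor(t/2C_1)^2d\rfloor$. Since $i_0+|\mathcal I|=o(d)$, Chebyshev's inequality shows that $N$ kicks occur before step $\lfloor td\rfloor$, with high probability. Then (112) gives $\mathcal A\ge ct^2$. Finally, $\sqrt{\mathcal A}\le|w|\,|w-w'|$. ∎

**Proof of Theorem 2.** Suppose the theorem fails. Then for some $k$, along a subsequence, the following event has probability bounded below: $\mathcal E$ occurs, neuron $k$ is excited, and the stated inequality fails. Condition on this event. Statements that hold with high probability remain so.

By lemma 101, the paths have a subsequential limit $\mathbf C$ that solves (102). By lemma 105 at rational times and continuity, $(D_{\mathbf C})_{kk}>0$ for small $t>0$. In view of (106), it suffices to show that $\mathbf C$ is escaping.

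We first show that all diagonal entries of $D_{\mathbf C}$ are positive for small $t>0$. If $\varphi^0$ is not coupled, then all neurons are excited and lemma 105 applies to each of them.

If $\varphi^0$ is coupled, take a kink whose normal $\nu$ has no zero coordinate. For small $\tau\le t$, the $k$th coordinate of $\Phi(t,\tau)^T\nu_{\varphi(t)}$ is bounded away from zero. Applying (104) to the kink of neuron $k$ and using (107) gives
$$
\nu_{\varphi(t)}^TD_{\mathbf C}(t)\,\nu_{\varphi(t)}>0 .
$$
For each coordinate vector $e_l$, the product $\nu\cdot\Phi(t,\tau)^Te_l$ is also bounded away from zero. Applying (104) to the kink with normal $\nu$ now gives $(D_{\mathbf C})_{ll}(t)>0$.

In both cases (105) and (107) show that $D_{\mathbf C}(t)\succ0$ for small $t>0$. Thus $\mathbf C=[\Sigma-D,D]$, a contradiction. ∎

**Proof of Theorem 3.** Choose $0<t_0<\min(t,T_*)$. Theorem 2 gives $\mathbf C_{\lfloor t_0d\rfloor}\succeq cI$. Lemma 104 then gives $\mathbf C_{\lfloor td\rfloor}\succeq ce^{-5Kt}I$.

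For the upper bound, stop a run when $|\omega|$ exceeds a large constant $B$. For $2\le l\le L+1$, let $A_l$ consist of the weight matrix $V_l$ and the bias of layer $l$. Positive homogeneity gives the Euler identities
$$
\langle A_{L+1},\nabla_{A_{L+1}}\ell\rangle=yf\,\ell'(yf)\ge-1,\qquad \langle A_l,\nabla_{A_l}\ell\rangle=\langle V_{l+1},\nabla_{V_{l+1}}\ell\rangle\quad(2\le l\le L).
$$
In the updates of $|A_l|^2$ and $|V_l|^2$, the terms quadratic in the step size have total mean $O(1/d)$. So, up to $o(1)$, the quantity $|A_{L+1}|^2$ increases by at most $2\eta t$ and each $|A_l|^2-|V_{l+1}|^2$ is conserved.

With high probability, all the $A_l$, and hence $g$, are therefore bounded by a constant $C(t)$ that does not depend on $B$. By the law of large numbers, so are $U$ and $b$. The drift of $\|W\|_F^2$ is then at most $C(t)(1+\|W\|_F^2)/d$ per step, and its martingale part is $o(1)$. Gronwall's inequality bounds $|\omega|$ independently of $B$. For large $B$ the stopping thus does not occur, with high probability.

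Finally, $cI\preceq\mathbf C\preceq c^{-1}I$ implies $\mathbf C\succeq\mathrm{diag}(c^2WW^T,0)$. We may thus write $\xi=\xi_1+\zeta$, with $\zeta\sim N(0,c^2WW^T)$ independent of $(\xi_1,\xi')$. Let $h_l$ be the component of $\chi(f)$ of Hermite degree $l$ in $\xi$. Then
$$
\mathbb E\big(\chi(f)-\chi(f')\big)^2\ge\mathbb E\,\mathrm{Var}\big(\chi(f)\mid s,\xi_1\big)=\sum_{l\ge1}\big(1-(1-c^2)^l\big)\,\mathbb Eh_l^2 .
$$
The right side is at least $c^2\,\mathbb E\,\mathrm{Var}(\chi(f)\mid s)$. ∎

**Proof of Corollary 1.** Take $i_0=i+1$ and $\gamma_d=d^{1/5}$. By lemma 3, neuron $k$ is excited with high probability on the event $|g_k|\ge cd^{-1/4}$. This proves case 3.

For $\alpha>0$ and almost every $\varphi^0$, all frozen derivatives $\partial F/\partial z_k$ are bounded away from zero near $\varphi^0$, as in the proof of lemma 1. Hence $|g_k|\ge c|\ell'(yf)|$ for every $k$. A positive hinge loss has $|\ell'|=1$. For the logistic loss, $|\ell'(yf)|\ge d^{-1/4}$ with high probability, since $f$ is bounded in probability. ∎

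**Proof of Theorem 4.** For part 1, fix a compact neighborhood of the solution of (2) on $[0,t]$. Let $Y_i=|\omega_i-\omega_i'|^2$ if both runs have stayed in this neighborhood and all previous patterns have agreed. Otherwise let $Y_i=0$.

A step changes $\|W-W'\|_F^2$ by
$$
-\frac{2\eta}{d}(g-g')\cdot(\xi-\xi')+\frac{\eta^2|n|^2}{d^2}|g-g'|^2 ,
$$
and it changes $\varphi-\varphi'$ by $-\frac\eta d(q-q')$. By (100) and Hölder's inequality, $\mathbb EY_{i+1}\le(1+C/d)\,\mathbb EY_i$. Hence $\mathbb EY_i\le CY_0$ for $i\le td$.

By lemma 100, the probability of a first disagreement inside the neighborhood is at most
$$
C\sum_{i<td}\mathbb E\sqrt{Y_i}\le Cd\sqrt{Y_0}\to0 .
$$
By lemma 2, the probability of leaving the neighborhood also tends to zero.

For part 2, the proof of lemmas 2 and 101 still applies. Now $g$ is Lipschitz in $\xi$, so $\|\Psi(\mathbf C)\|\le C\|D_{\mathbf C}\|$. Equation (107) and Gronwall's inequality force $D_{\mathbf C}\equiv0$. ∎

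## Proofs for Section 4: Noise Sensitivity and Low-Degree Structure

**Proof of Theorem 5.** We use the Hoeffding decomposition (Efron & Stein, 1981). It writes $h=\sum_Sh_S$ as an orthogonal sum over sets $S$ of steps, where $h_S$ depends only on the examples in $S$ and has mean zero in each of them. Put $a_S=\mathbb E\|h_S\|^2$. Then $\sum_Sa_S\le\|\chi\|_\infty^2$, and the minimum in the theorem equals
$$
e_k=\sum_{|S|>k}a_S .
$$
If $h^{\mathcal I}$ is the predictor obtained by resampling the examples in $\mathcal I$, then
$$
\tfrac12\mathbb E\|h-h^{\mathcal I}\|^2=\sum_{S\cap\mathcal I\ne\emptyset}a_S. \tag{113}
$$
The quantity $\|h-h^{\mathcal I}\|^2$ is a bounded continuous function of $(\mathbf C,\varphi,\varphi')$. By lemma 3 and theorem 2, (113) tends to $V(t)$ along every sequence of sets with $|\mathcal I|=o(d)$ and $|\mathcal I\cap[0,i_0)|\to\infty$.

Now include each step in $\mathcal I$ independently with probability $\epsilon$, where $\epsilon\to0$ and $\epsilon d\to\infty$. Take $i_0=\lceil\sqrt{d/\epsilon}\,\rceil$, so that $i_0=o(d)$ and $\epsilon i_0\to\infty$. With high probability $|\mathcal I|\le2\epsilon td$ and $|\mathcal I\cap[0,i_0)|\ge\epsilon i_0/2$. Convergence along every sequence of such sets is uniform over them. Averaging (113) therefore gives
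$$
Q(\epsilon):=\sum_S\big(1-(1-\epsilon)^{|S|}\big)a_S\ \longrightarrow\ V(t).
$$
On the other hand,
$$
\big(1-(1-\epsilon)^k\big)\,e_k\ \le\ Q(\epsilon)\ \le\ e_k+\epsilon k\,\|\chi\|_\infty^2 .
$$
The choice $\epsilon=k^{-1/2}$ gives $\limsup e_k\le V(t)$. The choice $\epsilon=(kd)^{-1/2}$ gives $\liminf e_k\ge V(t)$.

For smooth networks, theorem 4 gives $Q(k^{-1/2})\to0$, and hence $e_k\to0$. ∎
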